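# Index-Based gNodeB Sleep Control Within 1 − O(1/√K) of the Optimal Saving for Independent Markov Cells

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study a cluster of $M$ gNodeBs (gNBs) in which at most $K$ may sleep at a time and every wake-up has a cost. Shen, Shao, Cao and Lu proved that this problem is indexable when the loads are independent over time, and evaluated the resulting index policy by simulation. We show that their policy can cost more than never sleeping, and we give two policies that use the same index and have worst-case guarantees. The cells may be heterogeneous. Their traffic is assumed to be stationary, Markov, independent across cells and unaffected by the controller, and the costs are assumed integrable. We measure the saving over the always-on policy against Whittle's relaxation, which bounds the optimal saving from above. A multiscale policy obtains at least a fraction $\max\{1/4,\,1-C/\sqrt K\}$ of this bound. The constant $C$ is absolute, so the guarantee does not depend on $M$, the switching costs or the mixing times. When the loads are also independent over time, a scan policy obtains the fraction $\alpha_K=1-\sqrt{2/(\pi K)}+O(1/K)$ given by Erlang's loss formula. Relative to the relaxation, $\alpha_K$ is the best possible constant for every $K$, and hence the order $1/\sqrt K$ is optimal for Markov traffic.

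## I. Introduction

### A. Background

A lightly loaded gNB can be put to sleep while an overlaid ng-eNB serves its users. Two features make the decision difficult. Waking a gNB costs energy, which links successive decisions. Moreover, the ng-eNB can cover only $K$ of the $M$ cells, which links the cells.

Shen, Shao, Cao and Lu [1] modelled this problem as a Markov decision process whose loads are independent and identically distributed (i.i.d.) over time. Their main theorem states that the single-cell problem is indexable in the sense of Whittle [2]. It leads to a policy that turns off the cells with the $K$ largest nonnegative indices. The theorem shows that this policy is well defined, but gives no bound on its performance. This paper asks how much of the optimal saving an index-based policy can guarantee, including when traffic is correlated over time.

### B. Prior arts

The proof in [1] uses that the difference between the OFF and ON costs increases with the load, and the index is found numerically. For a related caching problem with discounting and a constant switching cost, Pavamana and Singh [3, Remark 5] observed that indexability holds for any uncontrolled Markov demand. They left performance bounds to future work. For general restless bandits, indexability is known not to imply good performance [4].

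Most guarantees for restless bandits are asymptotic in the number of arms, starting with [5]. For heterogeneous arms, [6] and [7] obtain additive gaps per arm of order $1/\sqrt M$, up to logarithms. Faster rates are available under further conditions [8]. The constants in such bounds depend on mixing properties and on the range of the rewards, so they give no uniform fraction of the optimal saving. A multiplicative factor of two is known for a different class, monotone bandits with switching costs [9].

The closest techniques come from the allocation of $K$ reusable resources. Levi and Radovanović [10] obtained the Erlang ratio $\alpha_K$ for Poisson requests. Feng, Niazadeh and Saberi [11] obtained $1-O(\sqrt{\log K/K})$ for independent, time-varying requests. Aminian, Niazadeh and Nuti [12] attain $\alpha_K$ by a maximum-entropy contention resolution scheme, and they report an extension to non-homogeneous Poisson requests. The dynamic schemes of [13] allow correlation over time, but they bound the total number of changes and need not keep an admitted request until it ends.

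In sleep control, the successive requests of one cell are dependent. Discarding requests with a fixed probability, as in [11], tolerates this dependence but loses $\sqrt{\log K/K}$. The product-form arguments of [10], [12] avoid the logarithm, but rely on Poisson or independently activated requests.

### C. Contributions

Let $V_\pi$ be the long-run average saving of a policy $\pi$ over the always-on policy. Let $V^*$ be the optimal saving, and let $U\ge V^*$ be the value of Whittle's relaxation. Define

$$
\alpha_K\triangleq\frac{\sum_{i=0}^{K-1}K^i/i!}{\sum_{i=0}^{K}K^i/i!}.
\tag{1}
$$

It is known that $\alpha_K=1-\sqrt{2/(\pi K)}+O(1/K)$; see [12].

**Main Theorem.** *Let $1\le K\le M$. Suppose that the cells have independent, stationary, uncontrolled Markov traffic and integrable costs, as specified in Section II.*

1. *There are an absolute constant $C$ and an index-based policy with $V_\pi\ge\max\{1/4,\,1-C/\sqrt K\}\,U$ (Theorem 10).*
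2. *If the traffic is i.i.d. over time, there is an index-based policy with $V_\pi=\alpha_KU$ (Theorem 6).*
3. *For every $K$, the infimum of $V^*/U$ over i.i.d. instances with $U>0$ is exactly $\alpha_K$. This remains true for identical cells with a linear cost and the mixed Poisson loads of [1] (Theorem 7).*

The main new tool is an admission rule for independent on-off sources with arbitrary dependence over time (Theorem 9). It rejects each request with probability $O(1/\sqrt K)$, even conditionally on the entire path of the requesting source. It does not need stationarity, so part 1 also has a finite-horizon version for time-of-day traffic (Corollary 11). Part 2 uses the distribution constructed in [12].

We also prove average-cost indexability without the monotonicity used in [1], give the index in closed form for i.i.d. loads, and show that the policy of [1] can have negative saving.

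The constant $C$ is large, and we have not optimized it. All tightness statements concern the comparison with $U$.

Section II gives the model. Section III treats the index and the relaxation. Sections IV and V analyze the two policies, and Section VI concludes.

**Notations** – We write $z^+=\max\{z,0\}$. For a transition kernel $P$, we write $Ph(\omega)=\sum_{\omega'}P(\omega,\omega')h(\omega')$.

## II. System Model

### A. Traffic and power consumption

**Definition 1 (Traffic).** The traffic state $\omega_m^t$ of cell $m$ in segment $t\ge0$ is a Markov chain on a countable set $\Omega_m$, with known kernel $P_m$. It starts from a stationary law $\nu_m$ of full support. The chains are independent across cells and do not depend on the actions. The traffic is *i.i.d.* if $P_m(\omega,\cdot)=\nu_m$ for all $m$ and $\omega$.

The model of [1] is the i.i.d. case in which $\omega_m^t$ is the number of residual users and $\nu_m$ is a mixture of Poisson laws.

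**Definition 2 (Immediate cost).** Let $N_m(\omega)$ be the anticipated number of users, and let $f$ be non-decreasing. The costs of staying ON, waking up and being OFF are, respectively,

$$
\begin{aligned}
c_m^{11}&=f(\mathcal P_{\rm static}+N_m\mathcal P_d),\\
c_m^{01}&=f(\mathcal P_{\rm static}+\mathcal P_{\rm switch}+N_m\mathcal P_d),\\
c_m^{0}&=f(N_m\mathcal P_e).
\end{aligned}
$$

We assume that they are $\nu_m$-integrable, and we put

$$
r_m\triangleq c_m^{11}-c_m^0,\qquad s_m\triangleq c_m^{01}-c_m^{11}\ge0 .
$$

The guarantees below use only that $r_m$ and $s_m$ are integrable and that $s_m\ge0$. For the examples, note that any finitely valued functions $r_m$, together with a common constant $s$, arise from $f(x)=x$ with suitable loads.

### B. Problem formulation

**Definition 3 (Action).** We set $x_m^t=1$ if gNB $m$ is OFF in segment $t$, and $x_m^t=0$ otherwise. Initially $x_m^{-1}=0$. A policy chooses the modes after observing the current traffic. It may use the history and randomization, and it must satisfy $\sum_mx_m^t\le K$ for every $t$.

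The saving of a policy is

$$
V_\pi\triangleq\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\sum_{m=1}^M
\Big[r_m(\omega_m^t)x_m^t-s_m(\omega_m^t)x_m^{t-1}(1-x_m^t)\Big].
$$

The average cost equals $\sum_m\mathbb E\,c_m^{11}-V_\pi$. Minimizing it is therefore the same as attaining $V^*\triangleq\sup_\pi V_\pi$.

## III. The Index Policy and a Lower Bound

### A. The decoupled problem

Fix one cell, omit its subscript, and charge a price $\epsilon$ for each OFF segment. The Bellman equation is

$$
g+h(x,\omega)=\max_{x'\in\{0,1\}}\big\{(r-\epsilon)x'-sx(1-x')+Ph(x',\cdot)\big\}(\omega).
$$

As is classical in two-mode switching [14], we work with the difference $D=h(1,\cdot)-h(0,\cdot)$. Put $A=r-\epsilon+PD$. In state $(x,\omega)$, the advantage of OFF over ON is $A(\omega)+xs(\omega)$. Subtracting the equations for $x=1$ and $x=0$ gives

$$
A=r-\epsilon+PD,\qquad D=\max\{-s,\min\{A,0\}\}.
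\tag{2}
$$

From now on we use only (2).

**Proposition 1 (Indexability).** *Equation (2) has a solution for every $\epsilon$. Each state has a finite index $W(x,\omega)$ such that, for every solution, $A(\omega)+xs(\omega)$ is positive when $\epsilon<W(x,\omega)$ and negative when $\epsilon>W(x,\omega)$. For i.i.d. traffic,*

$$
W(x,\omega)=\varphi\big(r(\omega)+xs(\omega)\big),\qquad
\varphi(z)\triangleq z-\mathbb E_\nu\min\{(z-r)^+,s\}.
\tag{3}
$$

*Proof.* The function $Ps$ is finite because $\nu(\omega)Ps(\omega)\le\mathbb E_\nu s$. Iterate (2) starting from $A=r-\epsilon$. The iterates decrease and stay above $r-\epsilon-Ps$. By dominated convergence, their limit is a solution.

Let $A$ and $A'$ be solutions at prices $\epsilon$ and $\epsilon+\eta$, where $\eta>0$. The difference $\delta=A'-A$ is integrable and satisfies $\delta\le P\delta^+-\eta$. By stationarity,

$$
\mathbb E_\nu\delta^+\le\mathbb E_\nu(P\delta^+-\eta)^+
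=\mathbb E_\nu\delta^+-\mathbb E_\nu\min\{P\delta^+,\eta\}.
$$

Hence $P\delta^+=0$, and so $A'\le A-\eta$.

Let $W(x,\omega)$ be the supremum of the prices at which some solution has $A(\omega)+xs(\omega)\ge0$. It is finite because $r-\epsilon-Ps\le A\le r-\epsilon$. The inequality $A'\le A-\eta$ gives the stated signs.

For i.i.d. traffic, $A=r-z$ solves (2) at the price $\varphi(z)$. The choice $z=r(\omega)+xs(\omega)$ makes the advantage at $(x,\omega)$ zero, which proves (3). ∎

Define the loss of moving from mode $x$ to mode $x'$ by

$$
\ell(x,\omega,x')\triangleq(A+xs)^+-x'(A+xs)\ge0,
$$

with all functions evaluated at $\omega$. Put $g(\epsilon)\triangleq\mathbb E_\nu A^+$.

**Lemma 2.** *Under any policy, the expected saving of a cell in the first $T$ segments differs by at most $\mathbb E_\nu s$ from*

$$
\sum_{t=0}^{T-1}\mathbb E\big[\epsilon x^t+A^+(\omega^t)-\ell(x^{t-1},\omega^t,x^t)\big].
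$$

*Proof.* We have $D=(A+s)^+-s-A^+$. Checking $x=0$ and $x=1$ separately gives

$$
rx'-sx(1-x')=\epsilon x'+A^+-\ell+xD-x'PD.
\tag{4}
$$

Since the traffic is uncontrolled, $\mathbb E[x^tPD(\omega^t)]=\mathbb E[x^tD(\omega^{t+1})]$. The last two terms of (4) therefore telescope. Finally, $x^{-1}=0$ and $|D|\le s$. ∎

In particular, $g(\epsilon)$ is the optimal average reward of the decoupled problem. It does not depend on the chosen solution of (2).

### B. Lower bound of the average cost

**Definition 4 (Plan).** A plan for a cell is a law $\psi$ of a triple $(x,\omega,x')$ with two properties. First, $\omega\sim\nu$. Second, if $\omega'$ is drawn from $P(\omega,\cdot)$, then $(x',\omega')$ has the same law as $(x,\omega)$. The sleeping fraction and the saving of the plan are

$$
\rho(\psi)\triangleq\mathbb E_\psi x',\qquad
\sigma(\psi)\triangleq\mathbb E_\psi[rx'-sx(1-x')].
$$

To *follow* the plan is to draw $x'$ from its conditional law given $(x,\omega)$.

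Whittle's relaxation is

$$
U\triangleq\max\Big\{\sum_m\sigma(\psi_m):\ \sum_m\rho(\psi_m)\le K\Big\}.
\tag{5}
$$

For finite traffic spaces, this is a linear program with $4\sum_m|\Omega_m|$ variables.

**Proposition 3 (Relaxation bound).** *There are a price $\epsilon^*\ge0$ and optimal plans $\psi_m$ under which the loss at price $\epsilon^*$ vanishes almost surely. With $\rho_m=\rho(\psi_m)$ and $g_m=g_m(\epsilon^*)$,*

$$
V^*\le U=\sum_m(\epsilon^*\rho_m+g_m).
\tag{6}
$$

*Thus $\sum_m\mathbb E\,c_m^{11}-U$ is a lower bound on the average cost.*

*Proof.* The $\omega$-marginal of a plan is fixed. Hence the plans form a convex set that is compact in total variation, and $\rho,\sigma$ are continuous linear functionals on it. By (4),

$$
\sigma(\psi)-\epsilon\rho(\psi)=g(\epsilon)-\mathbb E_\psi\ell .
$$

A plan with zero loss exists. Indeed, run the rule $x'=\mathbf 1\{A+xs>0\}$ and take a limit point of the time-averaged laws of $(x^{t-1},\omega^t,x^t)$. The maximizers of $\sigma-\epsilon\rho$ are therefore exactly the plans with zero loss.

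The always-on plans satisfy the constraint in (5) strictly. By Lagrange duality, there is $\epsilon^*\ge0$ such that each optimal $\psi_m$ maximizes $\sigma-\epsilon^*\rho$ and $\epsilon^*(K-\sum_m\rho_m)=0$. This proves the equality in (6), and it shows that $U=\epsilon^*K+\sum_mg_m$. Summing Lemma 2 over the cells gives $V^*\le U$. ∎

We fix this price and these plans, together with a solution $A_m$ of (2) at $\epsilon^*$ for each cell. By Proposition 1, plan $\psi_m$ chooses OFF when $W_m>\epsilon^*$ and ON when $W_m<\epsilon^*$. It randomizes only at ties. Both of our policies take their recommendations from this index rule.

### C. The index switching policy

The policy of [1] instead ranks the indices afresh in every segment. This can force costly wake-ups.

**Proposition 4.** *For every $K\ge1$, there is an i.i.d. instance with $M=K+1$ and $f(x)=x$ in which the policy of [1] has negative saving, while $V^*>0$. The loads can be taken to be mixed Poisson.*

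*Proof.* Let $s=9K$ in all cells. Take $K$ steady cells with $r\equiv1$. Add one volatile cell with $r=s$ with probability $1/3$, and $r=-s$ otherwise.

By (3), a steady cell has index $1$ in both modes. The volatile cell has index at least $s/3\ge3$ when $r=s$, and at most $-2s/3$ otherwise. It therefore sleeps exactly when $r=s$, and it then displaces one steady cell.

Every change of its traffic state causes a wake-up, and a change has probability $4/9$. The saving is thus at most

$$
K-\frac13+\frac s3-\frac{4s}9=-\frac13 .
$$

Now keep $K-1$ steady cells asleep, and let the volatile cell sleep when $r=s$. This policy saves $K-1+s/3-2s/9=2K-1$. Appendix B transfers the example to mixed Poisson loads. ∎

## IV. The Scan Policy

In this section the traffic is i.i.d. and $\alpha=\alpha_K$. A cell with $\rho_m=0$ has $g_m=0$, because its plan has zero loss. Such a cell contributes nothing to (6), so we keep it ON and omit it.

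### A. The distribution of the sleeping set

The following construction is due to [12]. We include a proof for completeness.

**Lemma 5.** *There are weights $w_m>0$ such that the law $\Pi(S)\propto\prod_{m\in S}w_m$ on sets of at most $K$ cells satisfies*

$$
\Pi(m\in S)=\alpha\rho_m\ \text{ for all } m,\qquad \Pi(|S|=K)\le1-\alpha .
$$

*Proof.* The vector $(\alpha\rho_m)_m$ lies in the interior of the convex hull of the indicator vectors of these sets. Hence the convex function

$$
\log\sum_{|S|\le K}\exp\Big(\sum_{m\in S}\lambda_m\Big)-\alpha\sum_m\rho_m\lambda_m
$$

is coercive. At its minimizer, the weights $w_m=e^{\lambda_m}$ give the required marginals.

Let $\Pi_k=\Pi(|S|=k)$, and let $Q_k\propto K^k/k!$ be a probability law on $\{0,\dots,K\}$. Then $Q_K=1-\alpha$, and $Q$ has mean $\alpha K$.

Suppose that $\Pi_K>Q_K$. Newton's inequalities for elementary symmetric polynomials show that $k!\,\Pi_k$ is log-concave, and hence so is $\Pi_k/Q_k$. The set $\{k:\Pi_k>Q_k\}$ is therefore an interval $\{k_0,\dots,K\}$. It follows that

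$$
\sum_kk(\Pi_k-Q_k)=\sum_k\big(k-k_0+\tfrac12\big)(\Pi_k-Q_k)>0 .
$$

This contradicts $\sum_kk\Pi_k=\alpha\sum_m\rho_m\le\alpha K$. ∎

Put

$$
\chi_m\triangleq\Pi(m\notin S,\ |S|<K)>0,\qquad
\theta_m\triangleq\alpha(1-\rho_m)/\chi_m .
$$

Lemma 5 gives $\chi_m\ge1-\alpha\rho_m-(1-\alpha)=\alpha(1-\rho_m)$. Hence $\theta_m\le1$.

### B. The scan switching policy

**Definition 5 (The scan policy).** In segment $0$, draw the sleeping set $S$ from $\Pi$. In each later segment, visit the cells $m=1,\dots,M$ in order and update $S$ after every visit:

- If $m\in S$, the cell follows its plan.
- If $m\notin S$ and $|S|<K$, the cell follows its plan with probability $\theta_m$, and otherwise stays ON.
- If $m\notin S$ and $|S|=K$, the cell stays ON.

The policy is feasible and makes $M$ single-cell updates per segment.

**Theorem 6 (Performance of the scan policy).** *For i.i.d. traffic, the scan policy has saving exactly $\alpha_KU$.*

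*Proof.* Let $p_m$ be the probability under $\psi_m$ of going to sleep from ON, and let $q_m$ be that of waking from OFF. If $\rho_m=1$, set $p_m=0$. Stationarity of the plan gives $(1-\rho_m)p_m=\rho_mq_m$.

When cell $m$ is visited, the current set is independent of $\omega_m^t$. Likewise, $x$ is independent of $\omega$ under $\psi_m$. So for $m\notin S$ and $|S|<K$, the visit moves $S$ to $S\cup\{m\}$ with probability $\theta_mp_m$. The reverse move has probability $q_m$.

The product form of $\Pi$ gives $w_m\chi_m=\Pi(m\in S)=\alpha\rho_m$. Hence $w_mq_m=\theta_mp_m$, which is detailed balance. Every visit therefore preserves $\Pi$.

Cell $m$ follows its plan with probability $\alpha\rho_m+\theta_m\chi_m=\alpha$, and it then has zero loss. Otherwise it stays ON and loses $A_m^+(\omega_m^t)$. Which case occurs is independent of $\omega_m^t$, so the expected loss is $(1-\alpha)g_m$. By Lemma 2, the average saving of the cell is

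$$
\epsilon^*\alpha\rho_m+g_m-(1-\alpha)g_m=\alpha(\epsilon^*\rho_m+g_m).
$$

Summing over $m$ and using (6) completes the proof. ∎

For example, $\alpha_1=1/2$, $\alpha_2=3/5$, $\alpha_{10}\approx0.79$ and $\alpha_{100}\approx0.92$. No policy can guarantee a larger fraction of $U$.

**Theorem 7 (Tightness).** *For every $K\ge1$ and $\eta>0$, there is an instance with identical cells, i.i.d. mixed Poisson loads and $f(x)=x$ in which $U>0$ and $V^*\le(\alpha_K+\eta)U$.*

*Proof.* See Appendices A and B. ∎

## V. The Multiscale Policy

With Markov traffic, the sleeping set is correlated with the current loads, and the detailed-balance argument no longer applies. We therefore run each plan on a virtual copy of its cell, in the spirit of [15], and decide which virtual sleep periods to carry out.

### A. The admission problem

**Definition 6 (The admission problem).** There are $M$ independent processes $u_m(n)\in\{0,1\}$, $n\ge0$, called sources. Their laws are known, and $u_m(0)=0$. At each step only one source, fixed in advance, may change. We write

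$$
X(n)=\sum_mu_m(n),\qquad\mu(n)=\mathbb EX(n),\qquad\xi(n)=X(n)-\mu(n),
$$

and assume that $\mu(n)\le K$ for all $n$. An *episode* is a maximal run of ones of a source. Each episode must be accepted or rejected at its first step, without knowledge of the future. At most $K$ accepted episodes may be in progress at any step.

The sources need not be stationary or Markov. We write $\Pr_m$ and $\mathbb E_m$ for conditioning on the entire path of source $m$. All constants implied by $O(\cdot)$ in this section are absolute.

We measure elapsed time by the turnover of episodes. For $\tau\le n$, define

$$
\kappa(\tau,n)\triangleq\sum_m\Pr\big(u_m\equiv1\text{ on }[\tau,n]\big),\qquad
d(\tau,n)\triangleq\max_{\tau\le k\le n}\mu(k)-\kappa(\tau,n).
$$

**Lemma 8.**

1. *We have $0\le d\le K$, $d(n,n)=0$ and $d(0,n)\ge\mu(n)$. Enlarging the interval does not decrease $d$.*
2. *We have $d(n-1,n)\le1$, and $d(\tau,n)\le d(\tau,k)+d(k,n)$ for $\tau\le k\le n$.*
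3. *The number of episodes in progress at $n$ that began after $\tau$ is a sum of independent indicators, one per source. Its mean is at least $d(\tau,n)-(K-\mu(n))$.*
4. *Let $b\ge\max\{1,d(\tau,n)\}$. For each $m$, the increment $\xi(n)-\xi(\tau)$ differs by at most $2$ from a variable $Z$ that is independent of source $m$ and satisfies $\mathbb EZ^4\le20b^2$.*

*Proof.* Part 1 follows from the definition. The bound $d(n-1,n)\le1$ holds because only one source can change. For the triangle inequality, combine

$$
\kappa(\tau,n)\ge\kappa(\tau,k)+\kappa(k,n)-\mu(k)
$$

with

$$
\max_{[\tau,n]}\mu\le\max_{[\tau,k]}\mu+\max_{[k,n]}\mu-\mu(k).
$$

In part 3, the mean is $\mu(n)-\kappa(\tau,n)$, and $d(\tau,n)\le K-\kappa(\tau,n)$.

For part 4, let $Z$ be the sum of the centered increments of the sources other than $m$. Each centered increment has absolute value at most $2$. Their total variance is at most

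$$
\sum_i\Pr\big(u_i(\tau)\ne u_i(n)\big)\le\mu(\tau)+\mu(n)-2\kappa(\tau,n)\le2b .
$$

By independence, $\mathbb EZ^4\le3(2b)^2+4(2b)\le20b^2$. ∎

Our rule turns the chaining decomposition of a random process [16] into a controller. We split $\xi(n)$ into increments between successively more recent times. Each increment is known by the time a shorter window ending at $n$ begins. If the increment is unusually large, we cancel it by dropping episodes that start in that window.

Suppose that $K\ge256$. Put $K_j=4^{-j}K$, and let $J$ be the largest integer with $K_J\ge K^{3/4}$. Then

$$
J\ge1,\qquad 64\le K^{3/4}\le K_J<4K^{3/4},\qquad 2J\le\sqrt K .
$$

For each level $1\le j\le J$, build a deterministic grid. Its first point is $0$. The point after $\tau$ is the first $n$ with $d(\tau,n)\ge K_j$, if there is one. For $n\ge1$, let $G_j(n)$ consist of the last two grid points strictly before $n$, or of the single such point if there is only one. Put $G_0(n)=\{0\}$.

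We need two properties of these sets:

$$
\tau\in G_j(n)\ \Longrightarrow\ d(\tau,n)\le3K_j,
\tag{7}
$$

$$
\tau\in G_j(n),\ \ \tau<k\le n\ \Longrightarrow\ \tau\in G_j(k).
\tag{8}
$$

Property (8) is immediate, and so is (7) for $j=0$. For $j\ge1$, suppose that no grid point lies strictly between a grid point $\tau$ and a later step $k$. Then $d(\tau,k)\le d(\tau,k-1)+1<K_j+1$. Applying this at most twice proves (7).

**Definition 7 (The multiscale rule).** Put $z_j=(3/4)^j\sqrt K+2$, and define

$$
\Delta_j(n)\triangleq\max_{\tau\in G_j(n),\ \tau'\in G_{j-1}(n)}\big(\xi(\tau)-\xi(\tau')-z_j\big)^+,
$$

$$
\beta(n)\triangleq\frac{40}{\sqrt K}+8\sum_{j=1}^J\frac{\Delta_j(n)}{K_j}.
\tag{9}
$$

An episode that begins at step $n$ is *dropped* with probability $\min\{1,\beta(n)\}$, using a fresh coin. An episode that is not dropped is accepted, unless $K$ accepted episodes are already in progress.

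The count $X$ includes rejected episodes. Hence $\beta$ depends only on the sources, and not on earlier coins.

**Theorem 9 (Admission).** *There is an absolute constant $C$ such that every admission problem has a rule with the following property. Conditionally on the entire path of any one source, each episode of that source is accepted with probability at least*

$$
\gamma_K\triangleq\max\{1/4,\ 1-C/\sqrt K\}.
$$

*Proof.* To obtain $1/4$, drop each episode independently with probability $1/2$, and accept the others when there is room. The undropped episodes of the other sources that are in progress have mean number at most $K/2$. By Markov's inequality, there is room with probability at least $1/2$, independently of the episode's own coin.

We use this simple rule when $1-C/\sqrt K\le1/4$. Taking $C\ge12$, it remains to analyze the multiscale rule for $K\ge256$.

Let $L(n)$ be the number of undropped episodes in progress at step $n$. An undropped episode that begins at $n$ is rejected only if $L(n)>K$. So it suffices to prove, for all $m$ and $n\ge1$, that

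$$
\mathbb E_m\beta(n)=O(K^{-1/2}),\qquad{\Pr}_m\big(L(n)>K\big)=O(K^{-1/2}).
\tag{10}
$$

*Step 1: the dropping probability.* The maximum defining $\Delta_j(n)$ involves at most four pairs. By (7) and the monotonicity of $d$, the two points of each pair are at distance at most $3K_{j-1}=12K_j$. Apply Lemma 8(4) and the inequality $(z-y)^+\le z^4/y^3$, with $y=(3/4)^j\sqrt K$. This gives

$$
\frac{\mathbb E_m\Delta_j(n)}{K_j}
\le\frac{80\,(12K_j)^2}{K_j\,(3/4)^{3j}K^{3/2}}
=O\!\left(\Big(\frac{16}{27}\Big)^{j}K^{-1/2}\right).
$$

Summing over $j$ proves the first bound in (10).

*Step 2: steps with spare capacity.* Suppose that $\mu(n)\le K-K_J/2$. The event $L(n)>K$ requires at least $K$ sources other than $m$ to be on. Their number has mean at most $K-K_J/2$ and variance at most $K$. By Chebyshev's inequality, the probability is at most $4K/K_J^2\le4K^{-1/2}$.

*Step 3: a good event at the remaining steps.* Now suppose that $\mu(n)>K-K_J/2\ge7K/8$. Then $d(0,n-1)\ge\mu(n)-1\ge K_1$, so $G_j(n)$ has two points for every $j\ge1$. Let $n_j$ be the earlier one, and put $n_0=0$. We have

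$$
K_j\le d(n_j,n)\le3K_j\qquad(1\le j\le J).
$$

Since $K_{j-1}=4K_j$, the monotonicity of $d$ gives $n_0\le n_1\le\dots\le n_J<n$.

Let $Y_j$ be the number of episodes in progress at $n$ that began after $n_j$. In particular, $Y_0=X(n)$. By Lemma 8(3) and the bound on $\mu(n)$, we have $\mathbb EY_j\ge K_j/2$ for $0\le j\le J$. Let $\mathcal E$ be the event that

- (a) $Y_j\ge K_j/4$ for all $0\le j\le J$;
- (b) $\xi(n)-\xi(n_J)\le\sqrt K$;
- (c) $\beta(n)\le1$.

The contribution to $Y_j$ from the sources other than $m$ has mean at least $K_j/2-1\ge K_j/3$, and its variance is at most its mean. By Chebyshev's inequality, (a) fails with $\Pr_m$-probability at most $\sum_j48/K_j\le64K^{-3/4}$.

By Lemma 8(4), (b) fails with $\Pr_m$-probability at most $20(3K_J)^2/(\sqrt K-2)^4=O(K^{-1/2})$. By Step 1 and Markov's inequality, the same order bounds the failure of (c). Thus $\Pr_m(\mathcal E^c)=O(K^{-1/2})$.

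*Step 4: the dropped episodes cancel the excess.* Put $e_j=(\xi(n_j)-\xi(n_{j-1})-z_j)^+$. We have $\xi(0)=0$ and $\sum_jz_j\le3\sqrt K+2J\le4\sqrt K$. On $\mathcal E$, telescoping and (b) give

$$
X(n)\le K+5\sqrt K+\sum_{j=1}^Je_j .
\tag{11}
$$

If $n_j<k\le n$, then (8) shows that $n_j\in G_j(k)$ and $n_{j-1}\in G_{j-1}(k)$. Hence $\Delta_j(k)\ge e_j$. On $\mathcal E$, an episode that began at step $k\le n$ was therefore dropped with probability at least

$$
\frac{40}{\sqrt K}+8\sum_{j\ge1:\ n_j<k}\frac{e_j}{K_j}.
$$

The truncation at $1$ does not affect this lower bound, because the displayed quantity is at most $\beta(n)\le1$.

Condition on all the sources, and suppose that $\mathcal E$ holds. The number $R$ of dropped episodes in progress at $n$ is then a sum of independent indicators. By (a), its mean $\Lambda$ satisfies

$$
\Lambda\ge\frac{40}{\sqrt K}\,Y_0+8\sum_{j=1}^J\frac{e_jY_j}{K_j}
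\ge10\sqrt K+2\sum_{j=1}^Je_j .
\tag{12}
$$

By Chebyshev's inequality, $R\ge\Lambda/2$ except with probability at most $4/\Lambda\le K^{-1/2}$. When $R\ge\Lambda/2$, (11) and (12) give $L(n)=X(n)-R\le K$. This proves the second bound in (10). ∎

### B. The multiscale switching policy

**Definition 8 (The multiscale policy).** Give each cell a virtual mode $\hat x_m^t$, using independent randomness for different cells. Draw $\hat x_m^{-1}$ from the conditional law of $x$ given $\omega=\omega_m^0$ under $\psi_m$. Thereafter, let the virtual mode follow $\psi_m$ on the observed traffic.

Start all sources at zero, and divide segment $t$ into $2M$ steps:

1. In the first $M$ steps, replace $u_m$ by $\min\{u_m,\hat x_m^t\}$, one cell at a time.
2. In the last $M$ steps, replace $u_m$ by $\hat x_m^t$, one cell at a time.

Apply the rule of Theorem 9 to these sources. Turn gNB $m$ OFF exactly when $\hat x_m^t=1$ and its current episode has been accepted.

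**Theorem 10 (Performance of the multiscale policy).** *In the model of Section II, the multiscale policy is feasible, and*

$$
V_\pi\ge\gamma_KU\ge\gamma_KV^* .
$$

*Proof.* For every $t$, the triple $(\hat x_m^{t-1},\omega_m^t,\hat x_m^t)$ has law $\psi_m$. The sources are independent. Within each segment, all episodes end before any begin, so $\mu(n)\le\sum_m\rho_m\le K$. Hence Theorem 9 applies, and the policy is feasible.

Fix a cell and $t\ge1$, and evaluate $A$ and $s$ at $\omega^t$. The plan has zero loss, so $\hat x^t=0$ implies $A\le A+\hat x^{t-1}s\le0$. Thus $A^+=A^+\hat x^t$.

We claim that the real modes satisfy

$$
\ell(x^{t-1},\omega^t,x^t)=A^+(1-x^t).
\tag{13}
$$

There are three cases.

- If $x^t=1$, the current episode is accepted. Then $(x^{t-1},x^t)=(\hat x^{t-1},\hat x^t)$, and the loss is zero.
- If $x^{t-1}=x^t=0$, the loss is $A^+$ by definition.
- If $x^{t-1}=1$ and $x^t=0$, an accepted episode has just ended. The real and virtual transitions agree, so both the loss and $A^+$ are zero.

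By (13), the summand in Lemma 2 equals $\mathbb E[(\epsilon^*+A^+)x^t]$. The admission rule sees a cell only through its source. By independence, Theorem 9 therefore remains valid when we also condition on the whole traffic path of that cell. Since $\epsilon^*+A^+\ge0$,

$$
\mathbb E\big[(\epsilon^*+A^+)x^t\big]
\ge\gamma_K\,\mathbb E\big[(\epsilon^*+A^+)\hat x^t\big]
=\gamma_K(\epsilon^*\rho+g).
$$

Segment $0$ has finite expected loss and does not affect the average. Summing over the cells and using (6) completes the proof. ∎

For finite traffic spaces, $\mu$ and $\kappa$ are computed by forward recursions on the individual cells. The work per segment is then polynomial in $M$ and the sizes $|\Omega_m|$.

Since Theorem 9 does not assume stationarity, it also covers daily traffic profiles.

**Corollary 11 (Time-varying traffic).** *Fix a horizon $T$. Let the cells have independent, uncontrolled, finite-state Markov traffic with arbitrary initial laws. Let the kernels $P_m^t$, the savings $r_m^t$ and the wake-up costs $s_m^t\ge0$ depend on time. If the virtual modes follow an optimal solution of the finite-horizon relaxation, the multiscale policy obtains at least $\gamma_K$ times the optimal expected total saving.*

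*Proof.* The relaxation imposes $\sum_m\mathbb E\hat x_m^t\le K$ for each $t$, with $\hat x_m^{-1}=0$. It is a finite linear program. Let $\epsilon_t\ge0$ be the multipliers of these constraints. For each cell, set $D^T=0$ and define, backwards in time,

$$
A^t=r^t-\epsilon_t+P^tD^{t+1},\qquad D^t=\max\{-s^t,\min\{A^t,0\}\}.
$$

Identity (4) now telescopes with no boundary term. An optimal relaxed solution maximizes the Lagrangian, so it has zero loss. By complementary slackness,

$$
\sum_{m,t}\mathbb E\big[(\epsilon_t+(A_m^t)^+)\hat x_m^t\big]
=K\sum_t\epsilon_t+\sum_{m,t}\mathbb E(A_m^t)^+ .
$$

By (4), the right side bounds the total saving of every feasible policy. The proof of Theorem 10 shows that the multiscale policy retains at least a fraction $\gamma_K$ of each term on the left. This includes $t=0$, because the real and virtual cells both start ON. ∎

## VI. Conclusion

For independent cells with uncontrolled Markov traffic, the sleep-control index leads to a uniform performance guarantee when it is combined with admission control. The worst-case fraction of Whittle's bound that is lost has order $1/\sqrt K$. For i.i.d. loads, it is exactly the Erlang blocking probability $1-\alpha_K$. Ranking the indices in every segment gives no positive guarantee. We have not determined the best constant for Markov traffic, and our proofs do not cover dependence between cells.

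## Appendix A: Proof of Theorem 7 for Finitely Valued Loads

Fix $K$ and let $M$ be large. In this appendix, implied constants may depend on $K$. In every cell, take $s=2$ and

$$
r=\begin{cases}2,&\text{with probability }p=K/M^2,\\-2,&\text{with probability }q=1/M,\\1/M,&\text{otherwise.}\end{cases}
$$

Over any horizon, the number of wake-ups and the number of entries into sleep differ by at most $K$. We may therefore charge the cost $2$ on entry without changing the average saving.

*The relaxation.* Consider the plan that goes to sleep when $r=2$, wakes when $r=-2$, and otherwise keeps its mode. Its sleeping fraction is $\rho=p/(p+q)=K/(K+M)$, so $M\rho<K$. An entry has net reward zero. Hence

$$
U\ge M\rho\Big[\frac{1-p-q}{M}+2p\Big]=\frac KM+O(M^{-2}).
\tag{14}
$$

*A potential function.* For $0\le k\le K$, let

$$
B_k=\frac{K^k/k!}{\sum_{i=0}^kK^i/i!}.
$$

These numbers decrease in $k$. They satisfy $B_0=1$, $B_K=1-\alpha_K$ and $1/B_k=1+k/(KB_{k-1})$.

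Put $\delta_k=1-B_K/B_{k-1}\in[0,1]$ for $1\le k\le K+1$, so that $\delta_{K+1}=0$. The recursion gives

$$
k(1-\delta_k)+K\delta_{k+1}=K\alpha_K\qquad(0\le k\le K),
\tag{15}
$$

where the first term is absent for $k=0$. Define $v(k)=\sum_{i=1}^k\delta_i$.

*An arbitrary policy.* Suppose that $k$ cells slept in the previous segment. Among these, let $b$ now have $r=-2$ and let $o'$ have $r=2$. Among the other cells, let $o$ have $r=2$.

Consider any new sleeping set $S$. Call a member *favorable* if it stays asleep with $r\ne-2$ or enters with $r=2$. There are at most $\min\{K,k-b+o\}$ favorable members, and their total net reward is at most $k/M+2o'$. Every other member has net reward at most $-1$ and raises $v$ by at most $1$. Therefore

$$
\text{net reward}+v(|S|)\le\frac kM+2o'+v\big(\min\{K,k-b+o\}\big).
$$

Given the past, the events $(b,o)=(1,0)$ and $(b,o)=(0,1)$ have probabilities $k/M+O(M^{-2})$ and $K/M+O(M^{-2})$, respectively. Both $\Pr(b+o\ge2)$ and $\mathbb Eo'$ are $O(M^{-2})$. By (15), the conditional expectation of the net reward plus $v(|S|)-v(k)$ is at most

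$$
\frac{k-k\delta_k+K\delta_{k+1}}M+O(M^{-2})=\frac{K\alpha_K}M+O(M^{-2}).
$$

Since $v$ is bounded, summing over time gives $V^*\le K\alpha_K/M+O(M^{-2})$. Together with (14), this yields $V^*/U\le\alpha_K+O(1/M)$. ∎

## Appendix B: Transfer to Mixed Poisson Loads

In [1], an arrival rate $\lambda_j$ is selected with probability $p_j$. The residual load $\omega$ is then Poisson with mean $c\lambda_j$, where $c>0$ is determined by the service rate and the segment length $T_s$. The anticipated load is $\omega+T_s\sum_jp_j\lambda_j$.

Consider a target variable $r$ that takes the values $r_j$ with probabilities $p_j$. Take $f(x)=x$ and $\mathcal P_e-\mathcal P_d=\zeta>0$. Define $z$ and the rates by

$$
\mathcal P_{\rm static}=z+\frac{T_s}{c}(z-\mathbb Er),\qquad\lambda_j=\frac{z-r_j}{c\,\zeta}.
$$

A sufficiently large common $\mathcal P_{\rm static}$ makes $z>\max_jr_j$ in every cell. The resulting saving is $\tilde r=z-\zeta\omega$. Given component $j$, it has mean $r_j$ and variance $\zeta(z-r_j)$. If we couple $\tilde r$ and $r$ through the component, then $\mathbb E|\tilde r-r|\to0$ as $\zeta\to0$. Below, $M$ and $K$ stay fixed in this limit.

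*Proposition 4.* The function $\varphi$ in (3) is $1$-Lipschitz, and the perturbation changes it uniformly by at most $\mathbb E|\tilde r-r|$. So with probability $1-o(1)$, all indices in two consecutive segments lie within $1/2$ of their former values, in either mode. On this event, the volatile cell's mode and the number of sleeping steady cells are as before. The policy of [1] therefore saves at most $-1/3+o(1)$. The comparison policy, which now tests whether $\tilde r>0$, saves $2K-1-o(1)$.

*Theorem 7.* Revealing the mixture components can only help the controller. Given the components, the Poisson noise can be simulated by randomization. Hence $V^*$ increases by at most $M\,\mathbb E|\tilde r-r|$.

For the relaxation, use the plan that goes to sleep when $\tilde r>1$ and wakes when $\tilde r<-1$. Its sleeping fraction and its saving converge to those of the plan in (14). It is feasible for small $\zeta$, because $M\rho<K$. Choosing first $M$ large and then $\zeta$ small proves the theorem. ∎
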